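\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{Comparing Poisson and Gaussian Noise Filters in an Arbitrary Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We compare estimation under Poisson noise and under additive Gaussian noise
when the error is measured in an arbitrary compact metric space of diameter at
most one. No smoothness is assumed, and the counts may be arbitrarily low.
Suppose that the image lies below a known envelope $v$ of total mass $V$, and
let $\delta>0$ be small. We prove that every filter for Gaussian noise with
variance of order $v\ln(V/\delta^2)$ has a Poisson counterpart whose risk, at
every such image, is at most twice as large, plus $2\delta$. A converse holds,
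with variance of order $v/\ln(V/\delta^2)$, for images lying between $v$ and a
fixed multiple of $v$. The factor two is optimal in both directions. It follows
that, on any class of intensities bounded away from zero and infinity, a Poisson
process and the white noise model have the same minimax exponent in every such
metric. The logarithm and the remainder disappear from the first statement when
the initial risk bound holds for all sub-Gaussian noises. The filters obtained
are not claimed to be computationally efficient.
\keywords{Poisson noise \and Gaussian noise \and minimax risk \and comparison
of experiments \and posterior sampling}
\end{abstract}

\section{Introduction}

An image taken in poor light is a table of photon counts, most of which may be
zero. The theory of denoising, on the other hand, has been built mainly for
additive Gaussian noise. One would like to know how much of this theory remains
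true for counts, and whether a problem that is hard for one noise can be easy
for the other.

In practice Gaussian filters are often reused. The counts are passed through a
variance stabilizing transform, see Anscombe (1948 \cite{Ans}) and M\"akitalo and
Foi (2011 \cite{MF}), or the filter is called inside an iteration, see Rond,
Giryes and Elad (2015 \cite{RGE}). Jin, Grama and Liu (2012 \cite{JGL}) use no
transform. They regard Poisson noise as an additive noise whose variance is the
image itself, and adapt their Optimal Weights Filter \cite{JGL0} to it. This
works because the Mean Square Error of a fixed weighted mean depends on the
noise only through its variance. We ask whether the variance still governs the
problem for nonlinear filters and for other measures of error, such as the
supremum norm, an operator norm, a transport distance or the Hausdorff distance
between edges.

The classical way to treat all losses at once is asymptotic equivalence in the
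sense of Le Cam \cite{LC}. It was proved for densities by Nussbaum (1996
\cite{Nu}) and for Poisson regression by Grama and Nussbaum (1998 \cite{GN});
see also Brown, Carter, Low and Zhang (2004 \cite{BCLZ}) and Ray and
Schmidt-Hieber (2016 \cite{RS}). In dimension one it needs smoothness larger
than $1/2$, and it fails otherwise, as shown by Brown and Zhang (1998
\cite{BZ}). Other comparisons concern particular tasks. Kunisky (2020
\cite{Ku}) compares second moments of likelihood ratios, and Teh and Polyanskiy
(2023 \cite{TP}) compare one-dimensional Poisson and Gaussian mixtures. Bartl
and Mendelson (2025 \cite{BM}) estimate a family of means with Gaussian accuracy
from heavy-tailed data. Lou, Bresler and Pananjady (2024 \cite{LBP}) turn
several non-Gaussian location models into Gaussian ones by a randomized map. For
low counts there is in general no such map, in either direction (Proposition
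\ref{prop}).

In this paper we show that a general comparison holds nevertheless, provided
that the loss satisfies a triangle inequality. For images below a known
envelope, every Gaussian risk bound transfers to Poisson noise. For images also
bounded below by a multiple of the envelope, every Poisson risk bound transfers
to Gaussian noise. The price is a factor two in the risk, a logarithmic factor
in the variance and a small remainder. The bounds hold image by image, so they
carry over oracle inequalities and adaptive rates. They involve the total number
of photons but not the number of pixels. We do not know whether the logarithm is
necessary.

Two known facts about a random draw from a posterior distribution are our
starting point. Its risk in a metric is at most twice the Bayes risk, an
argument going back to Cover and Hart (1967 \cite{CH}) and used in imaging by
Jalal, Karmalkar, Dimakis and Price (2021 \cite{JKDP}). Also, under bounded
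likelihood ratios, one observation changes its law only by a bounded factor, see
Dimitrakakis et al.\ (2017 \cite{DP}). The new step is to show that a procedure
with this second property allows the photons to be replaced gradually by a
Brownian motion. We run one noise forwards and the other backwards, as in
Janson's proof of complex hypercontractivity (1997 \cite{Ja}). A truncation keeps
all densities positive, and a moment inequality shows that it is almost never
active.

Section \ref{sec:main} contains the construction and the main results. Section
\ref{sec:cons} deals with rates of convergence and with the factor two. All
proofs are given in Section \ref{sec:proofs}.

\section{Construction of the estimator and its risk}\label{sec:main}

\subsection{The model and the notations}

Let $\mathbf I$ be a set of $n$ pixels. An image is a function
$f:\mathbf I\to[0,\infty)$. Products and inequalities between images are
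understood pixel by pixel, and $|f|=\sum_xf(x)$. In the Poisson model we observe
counts $Y$ with law
\begin{equation*}
P_f(y)=e^{-|f|}\frac{f^y}{y!}=\prod_{x\in\mathbf I}e^{-f(x)}
\frac{f(x)^{y(x)}}{y(x)!},\qquad y\in\{0,1,2,\dots\}^{\mathbf I}.
\end{equation*}
We write $y+\one_x$ for the table $y$ with one more photon at $x$. In the
Gaussian model we observe
\begin{equation*}
X(x)=f(x)+\sigma(x)Z(x),\qquad x\in\mathbf I,
\end{equation*}
where $\sigma$ is known and the $Z(x)$ are independent standard normal
variables.

Let $\mathcal F$ be any set of images, $(\mathbf M,\rho)$ a compact metric space
of diameter at most one, and $T:\mathcal F\to\mathbf M$ any map. We wish to
estimate $T(f)$. For denoising, $T(f)=f$ and $\mathbf M$ is a compact set of
images with any suitably scaled norm. A \emph{filter} is a possibly randomized
estimator with values in $\mathbf M$.

We fix two losses $\ell,\ell':\mathbf M^2\to[0,1]$, with $\ell$ Borel and
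$\ell'$ lower semicontinuous, such that
\begin{equation}
\ell'(z',z)\le\ell(c,z')+\ell(c,z)\qquad\text{for all }c,z,z'\in\mathbf M.
\label{tri}
\end{equation}
The main example is $\ell=\ell'=\rho$. For moments of order $q\ge1$ take
$\ell=\rho^q$ and $\ell'=2^{1-q}\rho^q$. For deviation probabilities take the
indicators of $\{\rho>r\}$ and $\{\rho>2r\}$.

Throughout, $v$ is a known positive image, $p\ge2$ is an integer, and
\begin{equation}
V=|v|,\qquad \delta=\sqrt{Ve^{-p}}. \label{delta}
\end{equation}
Thus $\delta$ is smaller than any prescribed negative power of $V$ when $p$ is a
suitable multiple of $\ln V$.

\subsection{Construction of the estimator}

A \emph{finite prior} is a finite list of images $f_i\in\mathcal F$ with
probabilities $\pi_i>0$ and targets $T_i=T(f_i)$. Assume that $f_i\le v$ and put
$\theta_i=f_i+v$. Consider the weights
\begin{equation}
w(j\,|\,y)=\frac{\pi_jP_{\theta_j}(y)}{\sum_k\pi_kP_{\theta_k}(y)}.
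\label{weights}
\end{equation}
Since $v\le\theta_i\le2v$, one more photon can at most double a weight:
\begin{equation}
\frac{w(j\,|\,y+\one_x)}{w(j\,|\,y)}
=\frac{\theta_j(x)}{\sum_kw(k\,|\,y)\theta_k(x)}\le2. \label{ratio}
\end{equation}
This is the reason for adding background photons in the following algorithm.

\medskip
\noindent\rule{\textwidth}{.2pt}

\textbf{Algorithm:}\quad Sampling Filter for the prior $\pi$

\noindent\rule{\textwidth}{.2pt}

Draw $Y^0$ with law $P_v$, independently of $Y$.

Draw an index $j$ with probability $w(j\,|\,Y+Y^0)$.

Return $\widehat T_\pi=T_j$.

\noindent\rule{\textwidth}{.2pt}

\begin{theorem}\label{th:GP}
Suppose that $0\le f\le v$ for all $f\in\mathcal F$. Let $D$ be any filter for
the Gaussian model with $\sigma^2=6pv$. For every finite prior,
\begin{equation}
\sum_i\pi_i\E_{f_i}\ell'(\widehat T_\pi,T_i)
\le2\sum_i\pi_i\E_{f_i}\ell(D(X),T_i)+2\delta. \label{bayesGP}
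\end{equation}
Moreover, there is a single Poisson filter $\widehat T$ such that
\begin{equation}
\E_f\,\ell'(\widehat T(Y),T(f))\le2\,\E_f\,\ell(D(X),T(f))+2\delta
\qquad\text{for all }f\in\mathcal F. \label{pointGP}
\end{equation}
\end{theorem}

The proof is given in Section \ref{sec:GP}. The filter $\widehat T$ comes from a
minimax argument. It depends on $D$ and on the losses, and we give no efficient
way to compute it.

The variance $6pv$ is proportional to the light level, however small that level
is. The raw counts do not have this property. If $f$ is of order $10^{-6}$, a
single photon is a deviation of about a thousand standard deviations.

Many risk bounds use the Gaussian law only through the concentration of weighted
sums of the noise. For such bounds no logarithm is needed.

\begin{theorem}\label{th:sub}
Suppose that $0\le f\le v$ for all $f\in\mathcal F$. Let $D$ be a filter such
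that $\E\,\ell(D(f+\xi),T(f))\le R(f)$ for every $f\in\mathcal F$ and every
random vector $\xi$, with possibly dependent coordinates, satisfying
\begin{equation}
\E\exp\Big(\sum_xc(x)\xi(x)\Big)\le\exp\Big(2\sum_xv(x)c(x)^2\Big),
\qquad c\in\mathbb R^{\mathbf I}. \label{subg}
\end{equation}
Then there is a Poisson filter with $\E_f\,\ell'(\widehat T(Y),T(f))\le2R(f)$
for all $f\in\mathcal F$.
\end{theorem}

The proof is given in Section \ref{sec:sub}. A direct analysis of weighted sums
of counts by Bernstein's inequality produces, besides the variance, a term
involving the largest weight. No such term appears here.

\subsection{The converse}

We first show that a procedure on which each photon has a bounded influence can
be run on Gaussian data, with nearly the same output distribution.

\begin{theorem}\label{th:sim}
Let $L\ge1$. For each $y$, let $w(\cdot\,|\,y)$ be a positive probability vector
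on a fixed finite set, and suppose that
\begin{equation}
w(j\,|\,y+\one_x)\le L\,w(j\,|\,y)\qquad\text{for all }j,y,x. \label{dp}
\end{equation}
In the Gaussian model with $\sigma^2=v/(2L^2p)$ there is a randomized rule
$\widehat\jmath(X)$ with the following property. For every image with
$v\le f\le Lv$, the law of $\widehat\jmath(X)$ is within total variation
distance $2L\delta$ of the law $j\mapsto\E_f\,w(j\,|\,Y)$.
\end{theorem}

Condition (\ref{dp}) is a one-sided form of differential privacy. Applying the
theorem to posterior weights gives the converse of Theorem \ref{th:GP}.

\begin{theorem}\label{th:PG}
Suppose that $v\le f\le Lv$ for all $f\in\mathcal F$. For every Poisson filter
$\widehat T$ there is a filter $D$ for the Gaussian model with
$\sigma^2=v/(2L^2p)$ such that
\begin{equation*}
\E_f\,\ell'(D(X),T(f))\le2\,\E_f\,\ell(\widehat T(Y),T(f))+2L\delta
\qquad\text{for all }f\in\mathcal F.
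\end{equation*}
\end{theorem}

Both theorems are proved in Section \ref{sec:PG}.

\section{Consequences and sharpness}\label{sec:cons}

\subsection{Rates of convergence}

Since $n$ does not appear in the bounds, the pixels may be made infinitely
small. Let $\mathcal U$ be any class of measurable functions on $[0,1]^d$ and
$T:\mathcal U\to\mathbf M$ any map. Denote by $R_P(t)$ the minimax risk
$\inf_{\widehat T}\sup_{u\in\mathcal U}\E_u\rho(\widehat T,T(u))$ when a Poisson
process of intensity $tu$ is observed. Denote by $R_G(t)$ the same risk in the
white noise model $dX=u\,dx+t^{-1/2}dW$.

\begin{theorem}\label{th:rates}
If $0\le u\le L$ for all $u\in\mathcal U$, then for every $t>0$ and every
integer $p\ge2$,
\begin{equation}
R_P(t)\le2R_G\Big(\frac t{6Lp}\Big)+2\sqrt{Lt}\,e^{-p/2}. \label{r1}
\end{equation}
If $1\le u\le L$ for all $u\in\mathcal U$, then also
\begin{equation}
R_G(2L^2pt)\le2R_P(t)+2L\sqrt t\,e^{-p/2}. \label{r2}
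\end{equation}
In the latter case, if one of $R_P(t)$ and $R_G(t)$ equals $t^{-\alpha+o(1)}$ as
$t\to\infty$, for some $\alpha\ge0$, then so does the other.
\end{theorem}

The proof is given in Section \ref{sec:rates}. The target may be a bounded real
functional, the function $u$ in any norm for which $\mathcal U$ is totally
bounded, or a nonempty compact subset of the cube in the Hausdorff distance.

\subsection{The factor two}

The factor two in Theorems \ref{th:GP} and \ref{th:PG} cannot be lowered, even
if the logarithm is replaced by a power of $n$.

\begin{proposition}\label{prop}
Let $\tau=n^{-1/2}$. For each of the following statements there are a class of
images with $\tau\le f\le3\tau$, a finite metric space and a target for which it
holds, with the loss $\rho$, as $n\to\infty$.

(i) The Gaussian minimax risk with $\sigma^2=\tau n^{1/4}$ is at most
$1/2+o(1)$, and the Poisson minimax risk tends to $1$.

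(ii) The Poisson minimax risk is at most $1/2+o(1)$, and the Gaussian minimax
risk with $\sigma^2=\tau n^{-1/4}$ tends to $1$.
\end{proposition}

The proof, in Section \ref{sec:prop}, is in the spirit of the counterexample of
\cite{BZ}. In each case it exhibits a task that is solved with probability
tending to one in the first model and to zero in the second. Hence no
transformation of the second model reproduces the first in total variation, and
our comparisons do not extend to arbitrary bounded losses.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary results}\label{sec:prel}

The first lemma is a standard form of the minimax theorem, see \cite{LC}.

\begin{lemma}\label{lem:minimax}
Consider a dominated model on a standard Borel space and a function
$r:\mathcal F\to[0,\infty)$. Suppose that for every finite prior some filter
satisfies $\sum_i\pi_i\E_{f_i}\ell'(\widehat T,T_i)\le\sum_i\pi_ir(f_i)$. Then
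some filter satisfies $\E_f\,\ell'(\widehat T,T(f))\le r(f)$ for all
$f\in\mathcal F$.
\end{lemma}

\begin{proof}
Since $\mathbf M$ is compact, the filters form a compact convex set for the weak
topology defined by products of an integrable function of the data and a
continuous function on $\mathbf M$. The quantity
$\sum_i\pi_i\{\E_{f_i}\ell'(\widehat T,T_i)-r(f_i)\}$ is affine in the prior, and
affine and lower semicontinuous in the filter. By the Kneser--Fan theorem
\cite{Si}, the minimum over filters and the supremum over priors can be
interchanged. \qed
\end{proof}

Put $H(a,b)=a\ln(a/b)-a+b$ for $a\ge0$ and $b>0$. This function is increasing in
$a$ for $a\ge b$. Its second derivative in $a$ is $1/a$, so
\begin{equation}
H(a,b)\ge\frac{(a-b)^2}{2\max(a,b)}. \label{H}
\end{equation}

We now define the evolution that replaces photons by a Brownian motion. Fix an
integer $m\ge1$, which will tend to infinity, and let
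$\mathbf S=\{y:|y|\le m\}$. Functions on $\mathbf S$ are extended by zero. Let
$\theta_x>0$, $s_x>0$ and $K_x\ge1$, $x\in\mathbf I$, satisfy
\begin{equation}
p\,s_x^2K_x\le2\theta_x. \label{cond}
\end{equation}
For a positive function $g$ on $\mathbf S$, put
$\lambda_x(y)=g(y+\one_x)/g(y)$. In a term attached to the pixel $x$, we write
$\widetilde a=\min(a,K_x)$. With independent standard Brownian motions $B(x)$,
consider, for $0\le t\le1$ and $y\in\mathbf S$, the system
\begin{equation}
dg_t(y)=g_t(y)\sum_x\Big[\theta_x\big(\lambda_x(y)-1\big)\,dt
+s_x\big(\widetilde\lambda_x(y)-1\big)\,dB_t(x)\Big], \label{sde}
\end{equation}
where $\lambda_x$ is computed from $g_t$ and $g_0$ is positive and
deterministic.

This finite system is well posed. Indeed,
$g(y)\widetilde\lambda_x(y)=\min\{g(y+\one_x),K_xg(y)\}$. If every unknown on
the right side is replaced by its positive part, the coefficients are globally
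Lipschitz. So there is a unique strong solution, with moments of all orders.
Each coordinate $U$ satisfies an equation
\begin{equation*}
dU=(\alpha_t+\beta_tU)\,dt+U\gamma_t\cdot dB_t
\end{equation*}
with $\alpha_t\ge0$ and bounded $\beta_t,\gamma_t$. By variation of constants,
$U_t/U_0$ is at least a stochastic exponential with bounded coefficients. Hence
$U$ stays positive, and its negative moments are bounded on $[0,1]$. The same
argument applies to the systems (\ref{sdeq}) and (\ref{sdeh}) below. In
particular, all the local martingales that we meet are martingales.

For a process $F_t(y)$ vanishing outside $\mathbf S$, set
\begin{equation*}
\langle F\rangle_t=\E\sum_yP_{(1-t)\theta}(y)F_t(y).
\end{equation*}
Then $\langle F\rangle_0=\sum_yP_\theta(y)F_0(y)$ and
$\langle F\rangle_1=\E F_1(0)$. Write $\nabla_xF(y)=F(y+\one_x)-F(y)$. If the
It\^o drift of $F_t(y)$ is $\sum_x\theta_xA_x(y)$, differentiation of the
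Poisson probabilities gives
\begin{equation}
\frac d{dt}\langle F\rangle_t=\sum_x\theta_x\langle A_x-\nabla_xF\rangle_t.
\label{der}
\end{equation}

The next lemma is the heart of the paper. The Brownian term spreads out the
ratios $\lambda_x$, and the removal of photons averages them. The second effect
wins.

\begin{lemma}\label{lem:mom}
Under (\ref{cond}), $\langle g\rangle_t$ is constant, and
$\langle g\lambda_{x'}^p\rangle_t$ is nonincreasing for every pixel $x'$.
\end{lemma}

\begin{proof}
For $F=g$ we have $A_x=\nabla_xg$, which proves the first claim. Now let
$F(y)=g(y)^{1-p}g(y+\one_{x'})^p$ for $|y|<m$, and $F(y)=0$ otherwise. Fix $x$
and $y$ with $|y|<m$, and put
\begin{equation*}
a=\lambda_x(y)>0,\qquad b=\lambda_x(y+\one_{x'})\ge0,\qquad r=b/a.
\end{equation*}
Then $\nabla_xF=F(a^{1-p}b^p-1)$, and It\^o's formula gives
\begin{equation*}
A_x=F\Big[(1-p)(a-1)+p(b-1)
+\frac{p(p-1)s_x^2}{2\theta_x}(\widetilde a-\widetilde b)^2\Big].
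\end{equation*}
By (\ref{cond}),
\begin{equation}
\frac{A_x-\nabla_xF}F\le-a\big[r^p-1-p(r-1)\big]
+\frac{p-1}{K_x}(\widetilde a-\widetilde b)^2. \label{mom}
\end{equation}
On the one hand,
\begin{equation*}
r^p-1-p(r-1)=(r-1)^2\sum_{k=0}^{p-2}(p-1-k)r^k\ge(p-1)(r-1)^2.
\end{equation*}
On the other hand,
\begin{equation*}
(\widetilde a-\widetilde b)^2\le\frac{K_x}a(a-b)^2=K_xa(r-1)^2.
\end{equation*}
If $a\le K_x$, this follows from $|\widetilde a-\widetilde b|\le|a-b|$. If
$a>K_x$, it follows from
$|\widetilde a-\widetilde b|=(K_x-b)^+\le(K_x/a)|a-b|$. So the right side of
(\ref{mom}) is nonpositive, and we conclude by (\ref{der}). \qed
\end{proof}

Let $w$ be positive probability weights satisfying (\ref{dp}). Denote by $g^j$
the solution of (\ref{sde}) started from $w(j\,|\,\cdot)$ on $\mathbf S$, all
solutions being driven by the same $B$. Lemma \ref{lem:mom} gives
\begin{equation}
\E g_1^j(0)=\sum_{y\in\mathbf S}P_\theta(y)w(j\,|\,y),\qquad
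\sum_j\big\langle g^j(\lambda_x^j)^p\big\rangle_t\le L^p. \label{conseq}
\end{equation}
The system (\ref{sde}) is not linear, but the sum of these solutions stays close
to one.

\begin{lemma}\label{lem:sum}
Assume (\ref{dp}), (\ref{cond}) and $K_x\ge eL$ for all $x$. Then
$G=\sum_jg^j$ satisfies
\begin{equation*}
\E G_1(0)=P_\theta(\mathbf S),\qquad \E\,G_1(0)\ln G_1(0)\le|\theta|e^{-p}.
\end{equation*}
\end{lemma}

\begin{proof}
The equality follows from (\ref{conseq}). Fix $x$ and $y\in\mathbf S$, and put
\begin{equation*}
r=\frac1G\sum_jg^j\lambda_x^j=\frac{G(y+\one_x)}{G(y)},\qquad
u=\frac1G\sum_jg^j\widetilde\lambda_x^j\le\min(r,K_x).
\end{equation*}
The pixel $x$ contributes $G[\theta_x(r-1)\,dt+s_x(u-1)\,dB_t(x)]$ to $dG$. Take
$F=G\ln G$. Since $s_x^2/\theta_x\le1/K_x$, It\^o's formula gives
\begin{equation*}
A_x-\nabla_xF\le G\Big[\frac{(u-1)^2}{2K_x}-H(r,1)\Big].
\end{equation*}
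If $u\ge1$, the bracket is nonpositive, by (\ref{H}) and $H(r,1)\ge H(u,1)$. If
$u<1$, put $r'=\min(r,1)\ge u$. Then $H(r,1)\ge(1-r')^2/2$, so the bracket is at
most
\begin{equation*}
\frac{(1-u)^2-(1-r')^2}{2K_x}\le\frac{r-u}{K_x}.
\end{equation*}
In both cases,
\begin{equation*}
A_x-\nabla_xF\le\frac{G(r-u)}{K_x}
=\sum_jg^j\Big(\frac{\lambda_x^j}{K_x}-1\Big)^+
\le\sum_jg^j\Big(\frac{\lambda_x^j}{eL}\Big)^p.
\end{equation*}
By (\ref{der}) and (\ref{conseq}), the derivative of $\langle F\rangle_t$ is at
most $|\theta|e^{-p}$. Finally $\langle F\rangle_0=0$, because $G_0=1$ on
$\mathbf S$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th:GP}}\label{sec:GP}

Fix a finite prior. The joint law of the true index $i$, the sampled index $j$
and the table $y=Y+Y^0$ is
\begin{equation}
J_{ij}(y)=\pi_iP_{\theta_i}(y)w(j\,|\,y)=J_{ji}(y). \label{J}
\end{equation}
We shall attach to the pair $(i,j)$ one random image that is nearly a Gaussian
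observation of $f_i$ given $i$, and also nearly a Gaussian observation of $f_j$
given $j$.

Let $\Q$ be the law of a path $(X_t)_{0\le t\le1}$ whose coordinates are
independent driftless Brownian motions with variances $\sigma^2(x)t$. Put
\begin{equation*}
\Lambda_t^i=\exp\sum_x\frac{\theta_i(x)X_t(x)-t\theta_i(x)^2/2}{\sigma^2(x)},
\qquad d\Q_i=\Lambda_1^i\,d\Q.
\end{equation*}
Under $\Q_i$ we have $X_t=t\theta_i+\sigma B_t$ with $B$ standard. So $X_1-v$
follows the Gaussian model with image $f_i$. Let $q^{ij}$ solve, for
$y\in\mathbf S$,
\begin{equation}
dq_t(y)=\sum_x\Big[q_t(y+\one_x)\,dt
+\min\big\{q_t(y+\one_x),\,4ev(x)q_t(y)\big\}\frac{dX_t(x)}{\sigma^2(x)}\Big],
\label{sdeq}
\end{equation}
with $q_0^{ij}(y)=y!\,J_{ij}(y)$. The equation involves neither $i$ nor $j$.
Therefore the measures $d\nu_{ij}=q_1^{ij}(0)\,d\Q$ satisfy
\begin{equation}
\nu_{ij}=\nu_{ji}. \label{sym}
\end{equation}

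Fix $i$, write $\theta=\theta_i$, and work under $\Q_i$, which is equivalent to
$\Q$. Define
\begin{equation*}
E_t(y)=\pi_i\,\theta^ye^{-(1-t)|\theta|}\Lambda_t^i,\qquad g^j=q^{ij}/E,\qquad
K_x=\frac{4ev(x)}{\theta_x}.
\end{equation*}
Then $g_0^j=w(j\,|\,\cdot)$ on $\mathbf S$, and
\begin{equation*}
\frac{dq^{ij}}{q^{ij}}=\sum_x\theta_x\Big[\lambda_x^j\,dt
+\widetilde\lambda_x^j\frac{dX_t(x)}{\sigma^2(x)}\Big],\qquad
\frac{dE}E=\sum_x\theta_x\Big[dt+\frac{dX_t(x)}{\sigma^2(x)}\Big].
\end{equation*}
It\^o's formula for a quotient yields
\begin{equation*}
\frac{dg^j}{g^j}=\sum_x\theta_x\Big[(\lambda_x^j-1)\,dt
+(\widetilde\lambda_x^j-1)\frac{dX_t(x)-\theta_x\,dt}{\sigma^2(x)}\Big].
\end{equation*}
This is (\ref{sde}) with $s_x=\theta_x/\sigma(x)$. We have
$ps_x^2K_x=(2e/3)\theta_x\le2\theta_x$ and $K_x\ge2e$. By (\ref{ratio}), the
results of Section \ref{sec:prel} apply with $L=2$.

Since $d\nu_{ij}=\pi_ig_1^j(0)\,d\Q_i$, the total mass of $\nu_{ij}$ is
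$\sum_{y\in\mathbf S}J_{ij}(y)$ by (\ref{conseq}). Moreover
\begin{equation*}
\sum_jd\nu_{ij}=\pi_iG^{(i)}d\Q_i,
\end{equation*}
where, by Lemma \ref{lem:sum}, $G^{(i)}$ has mean
$\kappa_i=P_{\theta_i}(\mathbf S)\le1$ and
$\int G^{(i)}\ln G^{(i)}d\Q_i\le2\delta^2$. Pinsker's inequality for the density
$G^{(i)}/\kappa_i$ gives
\begin{equation}
\int(G^{(i)}-1)^+d\Q_i\le
\Big(\frac{\delta^2}{\kappa_i}-\frac{\ln\kappa_i}2\Big)^{1/2}=\delta+o(1)
\qquad(m\to\infty). \label{pinsker}
\end{equation}

Let $\ell_i(X)\in[0,1]$ be $\ell(D(X_1-v),T_i)$, averaged over the randomization
of $D$. Using (\ref{tri}), (\ref{sym}) and (\ref{pinsker}) in turn, we get
\begin{align*}
\sum_{i,j}\sum_{y\in\mathbf S}J_{ij}(y)\,\ell'(T_j,T_i)
&\le\sum_{i,j}\int(\ell_i+\ell_j)\,d\nu_{ij}
=2\sum_i\pi_i\int\ell_i\,G^{(i)}d\Q_i\\
&\le2\sum_i\pi_i\int\ell_i\,d\Q_i+2\delta+o(1).
\end{align*}
Letting $m\to\infty$ proves (\ref{bayesGP}). Lemma \ref{lem:minimax} then gives
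(\ref{pointGP}). \qed

\subsection{Proof of Theorem \ref{th:sub}}\label{sec:sub}

Fix a finite prior. Under the law (\ref{J}), let $u_{ij}$ be the conditional mean
of $y$ given $(i,j)$, and let $\mu_i$ be the conditional law of $j$ given $i$.
Clearly $u_{ij}=u_{ji}$. The identity
$(y(x)+1)P_\theta(y+\one_x)=\theta(x)P_\theta(y)$ and (\ref{ratio}) give
\begin{equation}
u_{ij}(x)=\theta_i(x)\,
\frac{\sum_yP_{\theta_i}(y)w(j\,|\,y+\one_x)}{\sum_yP_{\theta_i}(y)w(j\,|\,y)}
\le4v(x). \label{ubound}
\end{equation}

Fix $i$. We show that $\xi=u_{ij}-\theta_i$, with $j$ drawn from $\mu_i$,
satisfies (\ref{subg}). Let $\mu$ be any law for $j$. Draw $j$ from $\mu$, then
draw $y$ from its conditional law given $(i,j)$. Call $P'$ the resulting law of
$y$; its mean is $\bar u=\sum_j\mu(j)u_{ij}$. For $\mu=\mu_i$ this procedure
gives $P_{\theta_i}$. By the data processing inequality, the variational formula
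for relative entropy, (\ref{H}) and (\ref{ubound}),
\begin{align*}
\KL(\mu\|\mu_i)\ge\KL(P'\|P_{\theta_i})
&\ge\sup_{c}\sum_x\big[c(x)\bar u(x)-\theta_i(x)(e^{c(x)}-1)\big]\\
&=\sum_xH(\bar u(x),\theta_i(x))
\ge\sum_x\frac{(\bar u(x)-\theta_i(x))^2}{8v(x)}.
\end{align*}
The variational formula, used in the other direction, now gives
\begin{align*}
\ln\E\exp\Big(\sum_xc(x)\xi(x)\Big)
&=\sup_\mu\Big\{\sum_xc(x)(\bar u(x)-\theta_i(x))-\KL(\mu\|\mu_i)\Big\}\\
&\le2\sum_xv(x)c(x)^2.
\end{align*}

The image $f_i+\xi=u_{ij}-v$ is symmetric in $(i,j)$, and so is the law of
$(i,j)$. Hence, by (\ref{tri}),
\begin{equation*}
\E\,\ell'(T_j,T_i)\le2\,\E\,\ell(D(u_{ij}-v),T_i)\le2\sum_i\pi_iR(f_i).
\end{equation*}
Lemma \ref{lem:minimax} completes the proof. \qed

\subsection{Proofs of Theorems \ref{th:sim} and \ref{th:PG}}\label{sec:PG}

\textbf{Proof of Theorem \ref{th:sim}.} From the Gaussian observation and
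independent Brownian bridges we can generate, without knowing $f$, a path
$X_t=tf+\sigma B_t$, $0\le t\le1$. Take $K_x=K=eL^2$. For a positive function
$h$ on $\mathbf S$, write $\eta_x(y)=h(y+\one_x)/h(y)$. Let $h^j$ solve
\begin{equation}
dh_t(y)=h_t(y)\sum_x\Big[\big(\widetilde\eta_x(y)-1\big)\,dX_t(x)
+v(x)\big(\eta_x(y)-\widetilde\eta_x(y)\big)\,dt\Big], \label{sdeh}
\end{equation}
with $h_0^j=w(j\,|\,\cdot)$ on $\mathbf S$. This equation does not involve $f$.
The rule $\widehat\jmath$ returns $j$ with probability $h_1^j(0)/\Sigma$, where
$\Sigma=\sum_jh_1^j(0)$.

To analyse it, fix $f$ and put $\theta=f$ and $s_x=\sigma(x)$. Then
$ps_x^2K=ev(x)/2\le2\theta_x$, so (\ref{cond}) holds. We compare $h^j$ with the
solution $g^j$ of (\ref{sde}) having the same initial value.

Fix $j$, $x$ and $y\in\mathbf S$. Write $a=\lambda_x^j(y)$, $b=\eta_x^j(y)$ and
$c=v(x)/\theta_x\in[1/L,1]$. The pixel $x$ contributes to the drift of $h^j(y)$
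the term
\begin{equation*}
\theta_xh^j\big[\widetilde b-1+c(b-\widetilde b)\big]\le\theta_x\nabla_xh^j.
\end{equation*}
By (\ref{der}), it follows that
\begin{equation}
\E\Sigma\le P_f(\mathbf S)=\E G_1(0). \label{mass}
\end{equation}

Next take $F=g^j\ln(g^j/h^j)$ on $\mathbf S$. If $|y|=m$, then $a=b=0$ and
$A_x=\nabla_xF=-F$. Otherwise $a,b>0$, and It\^o's formula gives
\begin{equation*}
\frac{A_x-\nabla_xF}{g^j}
=\Big[\frac{s_x^2}{2\theta_x}(\widetilde a-\widetilde b)^2-H(a,\widetilde b)\Big]
+\Big[a\ln\frac b{\widetilde b}-c(b-\widetilde b)\Big].
\end{equation*}
The first bracket is nonpositive, because $s_x^2/\theta_x\le1/K$ and
\begin{equation*}
H(a,\widetilde b)\ge H(\widetilde a,\widetilde b)
\ge\frac{(\widetilde a-\widetilde b)^2}{2K}.
\end{equation*}
The second bracket vanishes if $b\le K$. If $b=Kr$ with $r>1$, it is at most
$eL[z\ln r-(r-1)]$, where $z=a/(eL)$. This expression is nonpositive if $z\le1$.
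If $z>1$, it is at most $eLz\ln z\le Lz^2\le Lz^p$. Thus in all cases
\begin{equation*}
A_x-\nabla_xF\le L\,g^j\Big(\frac{\lambda_x^j}{eL}\Big)^p.
\end{equation*}
Since $F_0=0$, we obtain from (\ref{der}) and (\ref{conseq}) that
\begin{equation}
\E\sum_jg_1^j(0)\ln\frac{g_1^j(0)}{h_1^j(0)}\le L|f|e^{-p}. \label{stab}
\end{equation}

By the inequality $\ln z\le z-1$, (\ref{mass}) and Lemma \ref{lem:sum},
\begin{equation*}
\E\,G_1(0)\ln\Sigma\le\E\,G_1(0)\ln G_1(0)+\E\big(\Sigma-G_1(0)\big)
\le|f|e^{-p}.
\end{equation*}
Adding this to (\ref{stab}) and using $|f|\le LV$, we get
\begin{equation}
\E\sum_jg_1^j(0)\ln\frac{g_1^j(0)}{h_1^j(0)/\Sigma}\le2L^2\delta^2. \label{klfin}
\end{equation}

Put $\kappa=P_f(\mathbf S)$. Both $g_1^j(0)/\kappa$ and $h_1^j(0)/\Sigma$ are
probability densities for the pair formed by $j$ and the path. Under the second,
$j$ has the law of $\widehat\jmath$. Under the first, by (\ref{conseq}), $j$ is
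distributed as a draw from $w(\cdot\,|\,Y)$ conditioned on $Y\in\mathbf S$. By
(\ref{klfin}) and Pinsker's inequality, the distance in the theorem is at most
\begin{equation*}
\Big(\frac{L^2\delta^2}\kappa-\frac{\ln\kappa}2\Big)^{1/2}+1-\kappa.
\end{equation*}
As $m\to\infty$, $\kappa\to1$ uniformly over $f\le Lv$. So a single large $m$
makes this bound at most $2L\delta$ for all the images considered. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:PG}.} Fix a finite prior, and define
$w$ by (\ref{weights}) with $\theta_i=f_i$, that is, without added photons. The
identity in (\ref{ratio}) shows that (\ref{dp}) holds. Let $i$ be the true index
and $j$ a draw from $w(\cdot\,|\,Y)$. The pairs $(i,Y)$ and $(j,Y)$ have the same
law, so (\ref{tri}) gives
\begin{equation*}
\E\,\ell'(T_j,T_i)\le2\,\E\,\ell(\widehat T(Y),T_i).
\end{equation*}
By Theorem \ref{th:sim}, the Gaussian filter $D_\pi=T_{\widehat\jmath(X)}$
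satisfies
\begin{equation}
\sum_i\pi_i\E_{f_i}\ell'(D_\pi,T_i)
\le2\sum_i\pi_i\E_{f_i}\ell(\widehat T(Y),T_i)+2L\delta. \label{bayesPG}
\end{equation}
We conclude by Lemma \ref{lem:minimax}. \qed

\subsection{Proof of Theorem \ref{th:rates}}\label{sec:rates}

Both models are dominated. By Lemma \ref{lem:minimax}, each minimax risk is the
supremum of the Bayes risks of finite priors. So it suffices to prove (\ref{r1})
and (\ref{r2}) for the Bayes risks of a fixed finite prior on $\mathcal U$.

Take as pixels the dyadic cubes $C$ of side $2^{-k}$, with volume
$\omega=2^{-kd}$. The counts in these cubes follow the Poisson model with
$f(C)=t\int_Cu$. If $X$ follows the white noise model at level $t'$, the
variables $tX(C)$ follow the Gaussian model with the same $f$ and
$\sigma^2=t^2\omega/t'$. Two functions of the prior may give the same $f$. This
is harmless, since the proofs of (\ref{bayesGP}) and (\ref{bayesPG}) apply to any
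list of pairs $(f_i,T_i)$.

Apply (\ref{bayesGP}) with $v=Lt\omega$ and $t'=t/(6Lp)$, and (\ref{bayesPG})
with $v=t\omega$ and $t'=2L^2pt$. This gives (\ref{r1}) and (\ref{r2}) for the
Bayes risks of the binned data. A Bayes risk is the expectation of a continuous
function of the finite vector of posterior probabilities. The dyadic cubes
generate all the data, so by martingale convergence the binned Bayes risks tend
to the full ones as $k\to\infty$. This proves both inequalities.

For the last statement, take $p$ equal to the integer part of $2\alpha+3$ times
the logarithm of the level. The remainders are then $t^{-\alpha-1+o(1)}$, and the
levels being compared differ by a factor $t^{o(1)}$. One inequality transfers the
upper bound and the other the lower bound. \qed

\subsection{Proof of Proposition \ref{prop}}\label{sec:prop}

For $s\in\{-1,1\}^{\mathbf I}$ let $f_s=\tau(2+s)$ and $T(f_s)=s$. The class
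consists of the $f_s$ with $\sum_xs(x)\ge0$. The space $\mathbf M$ is the
disjoint union of $\{-1,1\}^{\mathbf I}$ and a finite set of \emph{guesses}. A
guess is at distance $1/2$ from each $s$ for which it is correct, and all other
pairs of distinct points are at distance $1$. This is a metric.

For the lower bounds we let $s$ be uniform on all sign vectors. Restricting to
the class at most doubles any probability of success. Given the data, the signs
are independent, with means $\bar s(x)$. The probability of returning $s$ itself
is at most $((1+\E|\bar s(x)|)/2)^n$, which tends to zero in both cases below. It
therefore suffices to consider guesses.

(i) A guess is a sign vector $z$, and it is correct if
$\sum_xz(x)s(x)\ge n^{9/16}$. In the Gaussian model $\tau/\sigma=n^{-3/8}$. For
$z=\mathrm{sign}(X-2\tau)$, the sum has mean of order $n^{5/8}$ and variance at
most $n$. So this guess is correct with probability tending to one. In the
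Poisson model, $\E|\bar s(x)|$ is the total variation distance between Poisson
laws of means $\tau$ and $3\tau$, which is at most $2\tau$. By conditional
independence, any guess satisfies
\begin{equation*}
\E\Big|\sum_xz(x)s(x)\Big|\le2n\tau+\sqrt n=3\sqrt n.
\end{equation*}
Hence it is correct with probability tending to zero.

(ii) A guess is a set $A$ of at least $\sqrt n$ pixels, and it is correct if the
average of $s$ over $A$ is at least $1/4$. In the Poisson model take
$A=\{x:Y(x)>0\}$. Let $n_+\ge n/2$ be the number of positive signs. By
Chebyshev's inequality, uniformly over the class, $A$ contains
$3\tau n_++o_P(\sqrt n)$ positive signs and at most $\tau n_++o_P(\sqrt n)$
negative ones. So $A$ is a correct guess with probability tending to one. In the
Gaussian model $\tau/\sigma=n^{-1/8}$, and
\begin{equation*}
|\bar s(x)|=\Big|\tanh\frac{\tau(X(x)-2\tau)}{\sigma^2}\Big|
\le n^{-1/4}+n^{-1/8}|Z(x)|.
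\end{equation*}
Thus $\max_x|\bar s(x)|\to0$ in probability. By Chebyshev's inequality given the
data, any guess is correct with probability tending to zero. \qed

\begin{thebibliography}{99}

\bibitem{Ans} Anscombe, F.J.: The transformation of Poisson, binomial and
negative-binomial data. Biometrika 35, 246--254 (1948)

\bibitem{BM} Bartl, D., Mendelson, S.: Uniform mean estimation via generic
chaining. Preprint (2025)

\bibitem{BCLZ} Brown, L.D., Carter, A.V., Low, M.G., Zhang, C.-H.: Equivalence
theory for density estimation, Poisson processes and Gaussian white noise with
drift. Ann. Statist. 32, 2074--2097 (2004)

\bibitem{BZ} Brown, L.D., Zhang, C.-H.: Asymptotic nonequivalence of
nonparametric experiments when the smoothness index is 1/2. Ann. Statist. 26,
279--287 (1998)

\bibitem{CH} Cover, T.M., Hart, P.E.: Nearest neighbor pattern classification.
IEEE Trans. Inform. Theory 13, 21--27 (1967)

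\bibitem{DP} Dimitrakakis, C., Nelson, B., Zhang, Z., Mitrokotsa, A.,
Rubinstein, B.I.P.: Differential privacy for Bayesian inference through
posterior sampling. J. Mach. Learn. Res. 18 (2017)

\bibitem{GN} Grama, I., Nussbaum, M.: Asymptotic equivalence for nonparametric
generalized linear models. Probab. Theory Related Fields 111, 167--214 (1998)

\bibitem{JKDP} Jalal, A., Karmalkar, S., Dimakis, A.G., Price, E.:
Instance-optimal compressed sensing via posterior sampling. Proc. ICML (2021)

\bibitem{Ja} Janson, S.: On complex hypercontractivity. J. Funct. Anal. 151,
270--280 (1997)

\bibitem{JGL0} Jin, Q., Grama, I., Liu, Q.: Removing Gaussian noise by
optimization of weights in non-local means. arXiv:1109.5640 (2011)

\bibitem{JGL} Jin, Q., Grama, I., Liu, Q.: A new Poisson noise filter based on
weights optimization. arXiv:1201.5968 (2012)

\bibitem{Ku} Kunisky, D.: Hypothesis testing with low-degree polynomials in the
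Morris class of exponential families. arXiv:2011.03693 (2020)

\bibitem{LC} Le Cam, L.: Asymptotic Methods in Statistical Decision Theory.
Springer (1986)

\bibitem{LBP} Lou, M., Bresler, G., Pananjady, A.: Computationally efficient
reductions between some statistical models. arXiv:2402.07717 (2024)

\bibitem{MF} M\"akitalo, M., Foi, A.: Optimal inversion of the Anscombe
transformation in low-count Poisson image denoising. IEEE Trans. Image Process.
20, 99--109 (2011)

\bibitem{Nu} Nussbaum, M.: Asymptotic equivalence of density estimation and
Gaussian white noise. Ann. Statist. 24, 2399--2430 (1996)

\bibitem{RS} Ray, K., Schmidt-Hieber, J.: The Le Cam distance between density
estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824 (2016)

\bibitem{RGE} Rond, A., Giryes, R., Elad, M.: Poisson inverse problems by the
Plug-and-Play scheme. arXiv:1511.02500 (2015)

\bibitem{Si} Sion, M.: On general minimax theorems. Pacific J. Math. 8, 171--176
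(1958)

\bibitem{TP} Teh, A., Polyanskiy, Y.: Comparing Poisson and Gaussian channels
(extended). arXiv:2306.16735 (2023)

\end{thebibliography}
\end{document}
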